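# Adaptive Incentive Design without Timescale Separation: A Sharp Threshold for Social Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Maheshwari, Kulkarni, Wu and Sastry introduced a mechanism that moves each player's price toward the externality that the player currently causes. They proved convergence to the social optimum assuming that prices move much more slowly than strategies, that two limiting differential equations are stable, and that the iterates are bounded. For projected gradient learners, we remove all of these hypotheses. In any Lipschitz game with monotonicity modulus $\mu$, of either sign, the mechanism converges globally for every smooth convex social cost, provided the step sizes are small and the ratio of incentive step to strategy step exceeds $-\mu$. With constant steps the rate is $O(1/k)$, and it is geometric for strongly convex social costs. The threshold is sharp in every continuously differentiable game. For arbitrary convergent learning rules, we remove the stability hypothesis on the incentives in strongly monotone games and strictly convex potential games. In routing games, this makes the known local guarantee global and removes its nondegeneracy condition. For polynomial latencies, we also obtain a rate that does not depend on the network.

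## 1 Introduction

Self-interested users of a shared system ignore the costs that they impose on others. An operator can correct this by charging for those costs. The right charge depends on how the users behave, however, and their behavior keeps changing as they learn. Prices and strategies must therefore be studied as one dynamical system.

Maheshwari et al. (2024) proposed setting the price to a running average of observed externalities. Every fixed point of the resulting system is socially optimal. Their main convergence result (Proposition 3.3 in the arXiv version) is conditional. It assumes that learning converges at every fixed price, that prices move on a slower timescale, that the limiting price dynamics are stable, and that the iterates are bounded. They verify global stability for symmetric positive definite aggregative games, and local stability for nondegenerate routing games.

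We study the same mechanism, without modification, and prove three general results.

First, for gradient learners, convergence is governed by the sign of $\mu+r$. Here $\mu$ is the monotonicity modulus of the game and $r$ is the ratio of the incentive step to the strategy step. If $\mu+r>0$, the mechanism converges globally at an explicit rate (Theorem 2). The game may have many equilibria, learning at a fixed price may diverge, and the strategy set may be unbounded. The theorem also allows $r$ to vanish slowly. It then covers every monotone game in the original two-timescale regime, including games in which both of the earlier stability hypotheses fail.

Second, this threshold is sharp. If $\mu+r<0$, some quadratic social cost makes the mechanism fail from generic initial conditions (Theorem 4). Thus monotone games are exactly those in which the mechanism works for every social cost and every positive ratio. For polynomial step sizes, we also determine exactly how much timescale separation the class of monotone games tolerates.

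Third, we treat other learning rules (Theorem 5). With timescale separation, any convergent rule suffices in strongly monotone games and strictly convex potential games. For passive rules, such as best response and the Smith dynamics, separation is unnecessary.

Section 2 gives the model and Section 3 the general results. Section 4 applies them to aggregative and routing games, and Section 5 lists the cases left open.

### 1.1 Related Works

**Two-timescale Learning Dynamics:** Li et al. (2024) prove stability of the limiting externality dynamics for users with decoupled private costs. Vasileiou et al. (2026) study a related update that uses only the gradient of the social cost. They assume a strongly monotone game, an interior optimum, timescale separation and a known sublevel set of incentives. Their use of the social cost as a Lyapunov function underlies the strongly monotone case of our Lemma 10. Neither work covers general monotone games, non-monotone games, or comparable step sizes.

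**Single-timescale Learning Dynamics:** Sandholm (2002) charges the current externality without averaging, which corresponds to $r=\infty$. Shakarami et al. (2022) design continuous-time interventions for strongly monotone network games.

Our energy functions build on the passivity approach of Hofbauer and Sandholm (2009), Fox and Shamma (2013) and Park et al. (2019). The last two papers treat smoothed payoffs in continuous time, for affine or concave potential games. In our setting the unsmoothed costs need not be affine, potential, or, in Theorem 2, even monotone. We also use the gap function of Fukushima (1992). The underlying damping effect resembles those in Alvarez et al. (2002) for optimization and Gadjov and Pavel (2021) for equilibrium seeking. The linear algebra in Theorem 4 is related to the classical theory of $H$-stable matrices (Ostrowski and Schneider, 1962).

**Adaptive Tolling:** Yang et al. (2004) and Ye et al. (2015) prove convergence of trial-and-error implementations of marginal-cost pricing, which use a different toll update. Our network-independent rate adapts the relative smoothness analysis of Bauschke et al. (2017) and Lu et al. (2018).

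### Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\Pi_X$ for Euclidean projection onto $X$. The Bregman divergence of $g$ is $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$. A set-valued map is *regular* if it is locally bounded and has a closed graph and nonempty convex values. A *complete solution* of $\dot z\in G(z)$ is a Lipschitz path on $\mathbb R$ that satisfies the inclusion almost everywhere. A set is *meagre* if it is a countable union of nowhere dense sets.

## 2 Model

### 2.1 Static Games

A game consists of a closed convex set $X\subseteq\mathbb R^n$ with at least two points and a continuous map $F:X\to\mathbb R^n$. Under an incentive $p\in\mathbb R^n$, the players face the marginal cost vector $c=F(x)+p$. The set of equilibria is
$$x^*(p)=\{x\in X:\ \langle F(x)+p,\,y-x\rangle\ge0\ \text{ for all }y\in X\}.$$

**Atomic games.** Player $i$ chooses $x_i$ from a closed interval and pays $\ell_i(x)+p_ix_i$, where $\ell_i$ is convex in $x_i$. Here $F_i=\nabla_{x_i}\ell_i$.

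**Non-atomic games.** Here $X$ is a product of simplices, one for each population, and $F(x)$ lists the costs of the actions.

In both cases $x^*(p)$ is the set of Nash equilibria. Throughout, the social cost $\Phi$ is convex and continuously differentiable on $X$, and its set $X^\dagger$ of minimizers is nonempty and compact. All its sublevel sets in $X$ are then compact. We write $\Phi^\dagger$ for its minimum. The *externality* is $e=\nabla\Phi-F$.

### 2.2 Coupled Strategy and Incentive Update

Given step sizes $\gamma_k,\beta_k\in(0,1)$ and a possibly set-valued learning rule $f$, the updates are
$$x_{k+1}\in(1-\gamma_k)x_k+\gamma_kf(x_k,p_k),\qquad p_{k+1}=(1-\beta_k)p_k+\beta_ke(x_k).\tag{1}$$
We consider runs with $x_k\in X$, which is automatic if $x_0\in X$ and $f$ takes values in $X$. We write $r_k=\beta_k/\gamma_k$. The main examples of $f$ are the following.

1. *Equilibrium rule:* $f(x,p)=x^*(p)$.
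2. *Non-atomic best response:* $f(x,p)=\arg\min_{y\in X}\langle F(x)+p,y\rangle$, with $X$ compact.
3. *Gradient rule:* for a symmetric positive definite matrix $H$,
$$f(x,p)=\arg\min_{y\in X}\ \langle F(x)+p,\,y-x\rangle+\tfrac12\|y-x\|_H^2.\tag{2}$$

The choice $H=I/\eta$ gives projected gradient play with parameter $\eta$. Rule (2) also includes best response in quadratic aggregative games (Section 4.1).

The *monotonicity modulus* of the game is
$$\mu=\inf_{x\ne y\in X}\frac{\langle F(x)-F(y),x-y\rangle}{\|x-y\|_H^2}.$$
The game is *monotone* if $\mu\ge0$ and *strongly monotone* if $\mu>0$. Neither property depends on $H$. If $F$ is Lipschitz, then $\mu$ is finite.

## 3 General results

### 3.1 Fixed point analysis

We begin with three elementary facts. The first is the alignment property of Maheshwari et al. (2024).

**Proposition 1.**

1. A point $x\in X$ satisfies $x\in x^*(e(x))$ if and only if $x\in X^\dagger$.
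2. If $(x_k)$ is bounded, so is $(p_k)$.
3. Suppose $X^\dagger=\{x^\dagger\}$ and $\sum_k\beta_k=\infty$. If $\Phi(x_k)\to\Phi^\dagger$, then $(x_k,p_k)\to(x^\dagger,p^\dagger)$, where $p^\dagger=e(x^\dagger)$.

*Proof.* Since $F+e=\nabla\Phi$, the first claim is the optimality condition for a convex function. The second holds because $p_k$ is a convex combination of $p_0,e(x_0),\dots,e(x_{k-1})$. For the third, compactness of sublevel sets gives $x_k\to x^\dagger$, so $e(x_k)\to p^\dagger$. In the convex combination, the total weight of $p_0,e(x_0),\dots,e(x_{m-1})$ is $\prod_{m\le j<k}(1-\beta_j)$. This tends to zero for each fixed $m$. ∎

We say that (1) *converges globally* if $\Phi(x_k)\to\Phi^\dagger$ from every initial condition. For a strictly convex social cost and $\sum_k\beta_k=\infty$, this means that both strategies and incentives converge to the optimal pair.

### 3.2 Convergence to optimal incentive mechanism

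The global result of Maheshwari et al. (2024) assumes that $x^*(p)$ is unique, Lipschitz in $p$, and globally asymptotically stable for $\dot x=f(x,p)-x$. It also assumes that $r_k\to0$, that the iterates are bounded, and that $p^\dagger$ is globally asymptotically stable for
$$\dot p=e(x^*(p))-p.\tag{3}$$
For the gradient rule, we need only smoothness and a condition on the step sizes.

**Assumption A.** There is $L\ge1$ such that $\|G(x)-G(y)\|_{H^{-1}}\le L\|x-y\|_H$ on $X$ for each $G\in\{F,\nabla\Phi,e\}$.

**Assumption B.** There are $K\ge1$ and a nonincreasing sequence $(\kappa_k)_{k\ge K}$ in $(0,\frac12]$ such that, for $k\ge K$:

- (i) $\mu+r_k\ge\kappa_k(1+r_k)$;
- (ii) $\max\{\gamma_k,\beta_k\}\le\kappa_k/(12L^2)$ and $1-\kappa_k\gamma_k/4\le r_k/r_{k-1}\le2$;
- (iii) $T_k:=\sum_{j=K}^{k-1}\kappa_j\min\{\gamma_j,\beta_j\}$ tends to infinity.

Condition (i) is the substantive one. Condition (ii) asks that the steps be small and that their ratio not change abruptly.

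**Theorem 2.** Let the players use the gradient rule (2), and let Assumptions A and B hold. From every initial condition, the iterates of (1) are bounded, and there is a constant $C$ such that
$$\Phi(x_k)-\Phi^\dagger\le C/T_k\qquad(k>K).$$
If $\Phi$ is strongly convex, the bound improves to $C\exp(-T_k/C)$.

In particular, fix any $r>\max\{0,-\mu\}$. All sufficiently small constant steps with $\beta/\gamma=r$ give the rate $O(1/k)$, and a geometric rate if $\Phi$ is strongly convex.

The theorem also applies to the usual decreasing schedules
$$\gamma_k=\bar\gamma(k+1)^{-a},\qquad\beta_k=\bar\beta(k+1)^{-b},\qquad a,b\in(\tfrac12,1],\quad\bar\gamma,\bar\beta\in(0,1).\tag{4}$$

**Corollary 3.** Under Assumption A, the updates (1) with rule (2) and steps (4) converge globally in each of the following cases.

| Step sizes | Games |
|---|---|
| $b<a$ | all |
| $b=a$ | those with $\mu>-\bar\beta/\bar\gamma$ |
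| $a<b\le(1+a)/2$ | all monotone games |
| $b>(1+a)/2$ | all strongly monotone games |

The following calculation explains the threshold, but is not used in the proof. Take $X=\mathbb R^n$, $H=I$ and a smooth $F$. In continuous time, (1) becomes $\dot x=-F(x)-p$ and $\dot p=r(e(x)-p)$. Eliminating $p$ gives
$$\ddot x+(DF(x)+rI)\dot x+r\nabla\Phi(x)=0.$$
The social cost supplies the restoring force, and the game affects only the friction. The friction dissipates energy when $\mu+r>0$.

**Proof of Theorem 2.** Replace $x$ by $H^{1/2}x$, and multiply $p$, $F$ and $\nabla\Phi$ by $H^{-1/2}$. This preserves (1), $\mu$ and $L$, so we may assume $H=I$. Define
$$c_k=F(x_k)+p_k,\qquad d_k=\Pi_X(x_k-c_k)-x_k,\qquad v_k=e(x_k)-p_k=\nabla\Phi(x_k)-c_k.$$
Fix $k\ge K$. We drop the index $k$ and write $\Delta$ for the increment from $k$ to $k+1$. Then $\Delta x=\gamma d$ and $\Delta p=\beta v$. The projection satisfies
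$$\langle c+d,\,y-x-d\rangle\ge0\qquad(y\in X).\tag{5}$$
Taking $y=x$ shows that $\sigma:=-\langle c+d,d\rangle\ge0$. Define the gap
$$S=\tfrac12\|c\|^2-\tfrac12\operatorname{dist}(x-c,X)^2=\sigma+\tfrac12\|d\|^2$$
and the energy
$$V_k=\Phi(x_k)-\Phi^\dagger+\frac{S_k}{r_{k-1}}+\frac{\kappa_k}{4L^2}\|v_k\|^2\ \ge0.$$

*Step 1: the cross terms cancel.* The function $\frac12\operatorname{dist}(\cdot,X)^2$ is convex, and its gradient at $x-c$ is $-(c+d)$. Hence
$$\Delta S\le\langle c+d,\Delta x\rangle-\langle d,\Delta c\rangle+\tfrac12\|\Delta c\|^2.$$
We have $\Delta c=\Delta F+\beta v$, with $\langle d,\Delta F\rangle\ge\mu\gamma\|d\|^2$ and $\|\Delta F\|\le L\gamma\|d\|$. Therefore
$$\Delta S\le-\gamma\sigma-\mu\gamma\|d\|^2-\beta\langle v,d\rangle+L^2\gamma^2\|d\|^2+\beta^2\|v\|^2.$$
Since $\nabla\Phi(x)=v+c$ and $\langle c,d\rangle=-\sigma-\|d\|^2$, smoothness gives
$$\Delta\Phi\le\gamma\langle v,d\rangle-\gamma\sigma-\gamma\|d\|^2+\tfrac L2\gamma^2\|d\|^2.$$
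Divide the bound on $\Delta S$ by $r=\beta/\gamma$ and add. The terms in $\langle v,d\rangle$ cancel, leaving
$$\Delta\Phi+\frac{\Delta S}r\le-\frac\gamma r\Big[(1+r)\sigma+(\mu+r)\|d\|^2-\big(L^2\gamma+\tfrac L2\beta\big)\|d\|^2\Big]+\beta\gamma\|v\|^2.$$
By B(i) and $\kappa\le\frac12$, the first two terms in the bracket sum to at least $2\kappa(1+r)S$. By B(ii) and $\|d\|^2\le2S$, the subtracted term is at most $\kappa S/4$. Thus
$$\Delta\Phi+\frac{\Delta S}r\le-\frac{\kappa\gamma}r\Big(\frac74+2r\Big)S+\frac{\kappa\beta}{12L^2}\|v\|^2.\tag{6}$$

*Step 2: the energy decreases.* By B(ii),
$$\frac{S_k}{r_k}-\frac{S_k}{r_{k-1}}\le\frac{\kappa\gamma}{4r}S.\tag{7}$$
Next, $v_{k+1}=(1-\beta)v+\Delta e$. Convexity of the squared norm gives
$$\|v_{k+1}\|^2\le(1-\beta)\|v\|^2+\frac{\|\Delta e\|^2}\beta\le(1-\beta)\|v\|^2+\frac{2L^2\gamma}rS.$$
Because $\kappa_{k+1}\le\kappa_k$, it follows that
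$$\frac{\kappa_{k+1}\|v_{k+1}\|^2-\kappa_k\|v_k\|^2}{4L^2}\le-\frac{\kappa\beta}{4L^2}\|v\|^2+\frac{\kappa\gamma}{2r}S.\tag{8}$$
Adding (6), (7) and (8), and writing $\tau_k=\kappa_k\min\{\gamma_k,\beta_k\}$, we obtain
$$V_{k+1}\le V_k-\tau_kR_k,\qquad R_k:=\Big(1+\frac1{r_k}\Big)S_k+\frac{\|v_k\|^2}{6L^2}.\tag{9}$$
In particular, $\Phi(x_k)\le\Phi^\dagger+V_K$. So $(x_k)$ is bounded, and $(p_k)$ is bounded by Proposition 1.

*Step 3: the rate.* Fix $x^\dagger\in X^\dagger$. Inequality (5) with $y=x^\dagger$ gives $\langle c+d,x-x^\dagger\rangle\le\sigma\le S$. By convexity,
$$\Phi(x)-\Phi^\dagger\le\langle v+c,x-x^\dagger\rangle\le S+(\|v\|+\|d\|)\|x-x^\dagger\|.$$
Since $1/r_{k-1}\le2/r_k$, we get $V_k\le2R_k+4L\sqrt{R_k}\,\|x_k-x^\dagger\|$. Consequently,
$$V_k\le4R_k\qquad\text{or}\qquad V_k^2\le64L^2R_k\|x_k-x^\dagger\|^2.\tag{10}$$
Both $V_k$ and $x_k$ are bounded, so $V_k^2\le CR_k$ for some $C>0$. While $V_{k+1}>0$, inequality (9) then yields $1/V_{k+1}\ge1/V_k+\tau_k/C$. Summing gives $V_k\le C/T_k$.

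If $\Phi$ is $m$-strongly convex, then $\|x_k-x^\dagger\|^2\le2V_k/m$. Now (10) gives $V_k\le C'R_k$ with $C'=\max\{4,128L^2/m\}$, and (9) gives $V_k\le V_K\exp(-T_k/C')$.

For constant steps, take $\kappa_k=\min\{\frac12,\frac{\mu+r}{1+r}\}$. ∎

**Proof of Corollary 3.** In the four rows take, respectively,
$$\kappa_k=\tfrac12,\qquad\kappa_k=\min\Big\{\tfrac12,\frac{\mu+r_0}{1+r_0}\Big\},\qquad\kappa_k=\frac{r_k}2,\qquad\kappa_k=\min\{\tfrac12,\mu\}.$$
Then B(i) holds for large $k$, and $r_k/r_{k-1}=1+O(1/k)$. In the first two rows $r_k$ is nondecreasing. In the last row $a<1$, so $1/k=o(\gamma_k)$. Conditions B(ii) and B(iii) follow in these three rows.

In the third row $b<1<2a$. Hence $\gamma_k=o(r_k)$ and $1/k=o(\kappa_k\gamma_k)$, which gives B(ii). Finally, $\kappa_k\beta_k$ is of order $k^{a-2b}$, which is not summable. ∎

### 3.3 Sharpness of the conditions

The next result gives an obstruction in each individual non-monotone game. It also shows that the exponent $(1+a)/2$ is optimal.

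**Theorem 4.** Let $F$ be Lipschitz on $X$ and continuously differentiable on its relative interior. Consider either of the following settings.

- (i) The players use the gradient rule, and $r_k\equiv r$ with $0<r<-\mu$.
- (ii) The game is not monotone, $x^*$ is single-valued and Lipschitz, the players use the equilibrium rule, and $r_k\to0$.

Then there are a strongly convex quadratic $\Phi$ and $h_0>0$ with the following property. Whenever $\gamma_k,\beta_k\le h_0$ and $\sum_k\beta_k=\infty$, the initial conditions for which $\Phi(x_k)\to\Phi^\dagger$ form a meagre subset of $X\times\mathbb R^n$.

- (iii) Separately, let $X=\mathbb R^2$, $\ell_1=-x_1x_2$, $\ell_2=x_1x_2$ and $\Phi=\frac12\|x\|^2$. Under the gradient rule with $H=I$ and steps (4), the updates converge globally if and only if $b\le(1+a)/2$.

The proof is in Appendix A. Together, Corollary 3 and part (i) give a characterization. *A game with the smoothness in Theorem 4 is monotone if and only if gradient learners converge globally for every social cost with Lipschitz gradient and every schedule (4) with $a\le b\le(1+a)/2$.*

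In the game of part (iii), the solutions of both (3) and the fixed-price strategy dynamics move on circles. Both stability hypotheses of Maheshwari et al. (2024) therefore fail. Nevertheless, the mechanism converges for $(a,b)=(0.6,0.7)$, a schedule that their step-size assumption allows.

### 3.4 Other learning rules

A rule $f$ is *convergent* if, for every $p$, each bounded complete solution of $\dot x\in f(x,p)-x$ lies in $x^*(p)$. For regular $f$, this follows from global asymptotic stability of $x^*(p)$. Indeed, by Lemma 9(ii) and attraction, such a solution approaches $x^*(p)$ along a sequence of times tending to $-\infty$. Stability then keeps it arbitrarily close at all later times.

We also use a version of the passivity property of Fox and Shamma (2013). A rule $f(x,p)=x+\mathcal D(x,F(x)+p)$ is *passive* if there is a locally Lipschitz function $S(x,c)\ge0$ satisfying two conditions.

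- (P1) Along every Lipschitz path with $\dot x\in\mathcal D(x,c)$ almost everywhere, $\frac d{dt}S(x,c)\le-\langle\dot x,\dot c\rangle$ almost everywhere.
- (P2) If $d\in\mathcal D(x,c)$, then $\langle c,d\rangle\le0$. Equality implies that $S(x,c)=0$ and that $x$ minimizes $\langle c,\cdot\rangle$ over $X$.

The rule is *strictly passive* if equality in (P2) also implies $d=0$. The Smith and Brown–von Neumann–Nash dynamics have these properties (Hofbauer and Sandholm, 2009; Park et al., 2019).

Non-atomic best response is passive with $S(x,c)=\max_{y\in X}\langle c,x-y\rangle$. Indeed, $\langle c,d\rangle=-S$ for $d\in\mathcal D(x,c)$. Since $y=x+\dot x$ attains the maximum, the envelope formula gives $\dot S=-\langle\dot x,\dot c\rangle-S$ almost everywhere.

**Assumption C.** The set $x^*(p)$ is a singleton for every $p$. The map $F$ is either strongly monotone or the gradient of a convex function $B$.

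**Theorem 5.** Let $f$ be regular. Suppose that $\gamma_k\to0$, $\sum_k\beta_k=\infty$ and $r_k\to r\in[0,\infty)$. Suppose also that $(x_k)$ is bounded, as is automatic for compact $X$. Then $\Phi(x_k)\to\Phi^\dagger$ in each of the following cases.

- (i) $r=0$, the rule is convergent, and Assumption C holds.
- (ii) $r>0$, the rule is passive, $F$ is locally Lipschitz, and Assumption C holds.
- (iii) $r>0$, the rule is strictly passive, and $F$ is locally Lipschitz and monotone.

Part (i) makes no stability assumption on (3). It allows an optimum on the boundary and a non-Lipschitz equilibrium map. By Theorem 4(ii), it cannot extend to any smooth non-monotone game with compact $X$ and a Lipschitz equilibrium map.

**Proof of Theorem 5.** We use Lemmas 9 and 10 from Appendix C. Note that $(p_k)$ is bounded, $\beta_k\to0$ and $\sum_k\gamma_k=\infty$.

For (i), apply Lemma 9 with steps $\gamma_k$ to the inclusion $\dot x\in f(x,p)-x$, $\dot p=0$. Since the rule is convergent,
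$$\text{every limit point $(x,p)$ of the iterates satisfies }x\in x^*(p).\tag{11}$$
This step does not use Assumption C. Under that assumption $x^*$ is continuous, so $x_k-x^*(p_k)\to0$ and
$$p_{k+1}=p_k+\beta_k\big(e(x^*(p_k))-p_k+o(1)\big).$$
By Lemma 9, each limit point $p$ of $(p_k)$ lies on a bounded complete solution of (3). Lemma 10 gives $x^*(p)\in X^\dagger$, proving (i).

For (ii) and (iii), Lemma 9 places each limit point on a bounded complete solution of
$$\dot x\in\mathcal D(x,c),\qquad\dot p=r(\nabla\Phi(x)-c),\qquad c=F(x)+p.$$
Put $U=S(x,c)+r(\Phi(x)-\Phi^\dagger)\ge0$. Passivity and monotonicity give, almost everywhere,
$$\dot U\le-\Big\langle\dot x,\frac d{dt}F(x)\Big\rangle+r\langle c,\dot x\rangle\le r\langle c,\dot x\rangle\le0.$$
By Lemma 9(ii), a sequence of backward shifts of this solution converges to a bounded complete solution. On the limiting solution, $U$ is constant and equal to $U_-:=\sup_tU(t)$. Hence $\langle c,\dot x\rangle=0$ almost everywhere on it. By (P2) and continuity, it satisfies $S=0$ and $x\in x^*(p)$ at all times.

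In case (ii), the limiting solution solves (3) after a rescaling of time, so $x\in X^\dagger$ by Lemma 10. In case (iii), its $x$ component is constant. Boundedness on $\mathbb R$ then forces $p=e(x)$, so $x\in X^\dagger$ by Proposition 1. In both cases $U_-=0$. Thus $U$ vanishes on the original solution, and every limit point of $(x_k)$ is optimal. ∎

## 4 Applications

### 4.1 Atomic Aggregative Games

Let each player choose from a closed interval, possibly $\mathbb R$, with cost
$$\ell_i(x)=\tfrac12q_ix_i^2+\alpha x_i(Ax)_i,\qquad q_i>0,\quad A_{ii}=0.$$
Put $Q=\operatorname{diag}(q_i)$ and $M=Q+\alpha A$, so that $F(x)=Mx$. The global result of Maheshwari et al. (2024) requires $M$ to be symmetric and positive definite. For best-responding players, we can allow any network.

**Proposition 6.** Let $f$ be the players' best response map, let $\nabla\Phi$ be Lipschitz, and put
$$\mu=\lambda_{\min}\big(\tfrac12Q^{-1/2}(M+M^\top)Q^{-1/2}\big).$$
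For every $A$ and every $r>\max\{0,-\mu\}$, the updates converge globally for all sufficiently small constant steps with ratio $r$. The rate is geometric if $\Phi$ is strongly convex. If $M+M^\top$ is positive definite, they also converge globally for every schedule (4).

*Proof.* Player $i$'s best response minimizes $\frac12q_iy^2+(\alpha(Ax)_i+p_i)y$. Up to a term independent of $y$, this equals $(F_i(x)+p_i)(y-x_i)+\frac12q_i(y-x_i)^2$. Best response is therefore rule (2) with $H=Q$, and its modulus is the stated $\mu$. Apply Theorem 2 and Corollary 3. ∎

### 4.2 Non-atomic Traffic Routing on General Networks

Consider a network with finitely many origin–destination pairs and fixed demands. A route flow $x\in X$ induces the edge flow $w=\Lambda x$, where $\Lambda$ is the edge–route incidence matrix. Let $\mathcal W=\Lambda X$. Each latency $l_j$ is nonnegative, continuously differentiable, convex and strictly increasing. The total latency and the Beckmann potential are
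$$\Phi(w)=\sum_jw_jl_j(w_j),\qquad B(w)=\sum_j\int_0^{w_j}l_j(s)\,ds.$$
Both are strictly convex. Let $w^\dagger$ minimize $\Phi$ on $\mathcal W$. The edge tolls follow
$$p_{k+1}=(1-\beta_k)p_k+\beta_ke(w_k),\qquad e_j(w)=w_jl_j'(w_j).\tag{12}$$

Maheshwari et al. (2024) prove local convergence, assuming that some optimal equilibrium uses every cheapest route. Both restrictions can be removed.

**Proposition 7.** Suppose $\gamma_k\to0$ and $\sum_k\beta_k=\infty$. Then $(w_k,p_k)\to(w^\dagger,e(w^\dagger))$ from every initial condition in each of these cases.

- (i) Travelers use any regular convergent rule, and $r_k\to0$.
- (ii) Travelers use best response or a regular strictly passive rule, and $r_k\to r\in(0,\infty)$.

We obtain an explicit rate when travelers approximately equilibrate between toll updates, by any process. Call $w\in\mathcal W$ an *$\varepsilon$-equilibrium* for $p$ if $\langle l(w)+p,z-w\rangle\ge-\varepsilon$ for all $z\in\mathcal W$.

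**Proposition 8.** Let the latencies be polynomials of degree at most $\nu$ with nonnegative coefficients. Run (12) with $p_0=0$ and a constant step $\beta\le1/(\nu+1)$. If each $w_k$ is an $\varepsilon$-equilibrium for $p_k$, then
$$\Phi(w_k)\le\frac{\Phi^\dagger+3\varepsilon/\beta^2}{1-(1-\beta)^k}\qquad(k\ge1).$$

For example, take quartic latencies, exact equilibria and $\beta=1/5$. After 21 toll updates, total latency is within one percent of optimal, for every network and every demand. Both propositions are proved in Appendix B.

## 5 Concluding Remarks

For gradient learners, the externality mechanism works in every Lipschitz game once incentives adapt quickly enough relative to strategies. The critical ratio is $\max\{0,-\mu\}$, and it can be read off from the game without reference to the social cost.

We have not settled the boundary case $r=-\mu>0$, and we have not treated noisy observations. For arbitrary convergent rules under timescale separation, a gap remains between the necessary condition of monotonicity and the sufficient Assumption C.

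## Appendix A. Counter-examples

### A.1 Proof of Theorem 4(i) and (ii)

In (i), normalize $H=I$ as before. Both rules depend on $F+p$ only through its projection onto the linear space parallel to $X$. The projected incentive follows (1) with the projected externality. We may therefore work in the affine hull and assume that $X$ has nonempty interior. Taking a product with the discarded incentive coordinates preserves meagreness.

*Step 1: choice of social cost.* By the definition of $\mu$, continuity and the mean value theorem, there are an interior point $\bar x$ and a unit vector $z$ such that $M=DF(\bar x)$ satisfies $z^\top Mz<-r$ in (i), or $z^\top Mz<0$ in (ii). Put $(N,\theta)=(I+M/r,\,1/r)$ in (i) and $(N,\theta)=(M,0)$ in (ii). In both cases $z^\top Nz<0$.

Choose $\lambda_0,\delta>0$ with $\delta+\lambda_0z^\top Nz+\theta\lambda_0^2<0$. For $\omega>0$, set
$$P=\delta zz^\top+\omega(I-zz^\top),\qquad\chi(\lambda)=\det(P+\lambda N+\theta\lambda^2I).$$
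As $\omega\to\infty$, the ratio $\chi(\lambda_0)/\omega^{n-1}$ tends to $\delta+\lambda_0z^\top Nz+\theta\lambda_0^2$. Fix $\omega$ so large that $\chi(\lambda_0)<0$. Since $\chi(0)>0$, the polynomial $\chi$ has a positive root. Take $\Phi(x)=\frac12\|x-\bar x\|_P^2$, so that $x^\dagger=\bar x$ and $p^\dagger=-F(\bar x)$.

In (i), the projection is inactive near $(x^\dagger,p^\dagger)$. There the state $u=(x,p)$ follows $u_{k+1}=u_k+\gamma_kg(u_k)$, where $g$ is $C^1$ and its Jacobian at the fixed point is
$$J=\begin{pmatrix}-M&-I\\r(P-M)&-rI\end{pmatrix},\qquad\det(\lambda I-J)=r^n\chi(\lambda).$$

In (ii), the identity $x^*(-F(x))=x$ and the Lipschitz property of $x^*$ show that $M$ is invertible. By the inverse function theorem and uniqueness of equilibria, $x^*$ is $C^1$ near $p^\dagger$, with derivative $-M^{-1}$ at $p^\dagger$. Here we put $J=-PM^{-1}$, so that $\det(\lambda I-J)=\chi(\lambda)/\det M$.

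In both cases, $J$ has a positive eigenvalue.

*Step 2: an expanding quadratic form.* Choose $s>0$ below that eigenvalue and different from the real part of every eigenvalue. Apply Lyapunov's matrix theorem on the stable and unstable subspaces of $J-sI$. This gives a form $\psi(\xi)=\xi^\top\Sigma\xi$, with $\Sigma$ symmetric, that takes a positive value and satisfies
$$2\xi^\top\Sigma J\xi\ge2s\psi(\xi)+\|\xi\|^2.$$
Expanding $\psi$, we find $\epsilon_0>0$ such that
$$\psi\big(\xi+h(J\xi+\eta)\big)\ge(1+2sh)\psi(\xi)\quad\text{if }0<h\le\epsilon_0\text{ and }\|\eta\|\le\epsilon_0\|\xi\|.\tag{13}$$
We take $h_0\le\epsilon_0$.

*Step 3: nearby orbits separate.* We claim that, for a small closed ball $\mathcal B$ around the fixed point and all large $K$, no nonempty open set of states at time $K$ remains in $\mathcal B$ at all times $k\ge K$.

In (i), choose $\mathcal B$ so that $\|Dg-J\|\le\epsilon_0$ on it. Any nonempty open set contains two states whose difference $\xi_K$ has $\psi(\xi_K)>0$. If both orbits stayed in $\mathcal B$, then (13) and $\sum_k\gamma_k=\infty$ would give $\psi(\xi_k)\to\infty$. This is impossible in a bounded set.

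In (ii), let $(\xi_k,\pi_k)$ be the difference of two orbits in $\mathcal B$, and put $\zeta_k=\xi_k+M^{-1}\pi_k$. Given $\epsilon\in(0,1]$, a sufficiently small $\mathcal B$ ensures that
$$\begin{aligned}
\pi_{k+1}-\pi_k&=\beta_k\big(J\pi_k+(P-M)\zeta_k+\eta_k\big),&\|\eta_k\|&\le\epsilon\|\xi_k\|,\\
\zeta_{k+1}&=(1-\gamma_k)\zeta_k+\gamma_k\eta_k'+M^{-1}(\pi_{k+1}-\pi_k),&\|\eta_k'\|&\le\epsilon\|\pi_k\|.
\end{aligned}$$
Suppose $\|\zeta_k\|\le2\epsilon\|\pi_k\|$. Then, for a constant $C$ depending only on $M$ and $P$,
$$\|\pi_{k+1}-\pi_k-\beta_kJ\pi_k\|\le C\epsilon\beta_k\|\pi_k\|,\qquad\|\pi_{k+1}\|\ge(1-C\beta_k)\|\pi_k\|,$$
$$\|\zeta_{k+1}\|\le(2\epsilon-\epsilon\gamma_k+C\beta_k)\|\pi_k\|.$$
Fix $\epsilon\le\epsilon_0/C$, and take $K$ so large that $3Cr_k\le\epsilon$ for $k\ge K$. The last two bounds show that the condition $\|\zeta_k\|\le2\epsilon\|\pi_k\|$ persists. The first shows that (13) applies to $\pi_k$ with $h=\beta_k$.

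Any nonempty open set contains two states with $\zeta_K=0$ and $\psi(\pi_K)>0$. If their orbits stayed in $\mathcal B$, we would have $\psi(\pi_k)\to\infty$. This proves the claim.

*Step 4: genericity.* Decrease $h_0$ so that each step map is the identity plus a map with Lipschitz constant below one. Each step map is then continuous and injective. By invariance of domain, it sends open subsets of $\mathbb R^{2n}$ contained in $X\times\mathbb R^n$ to open sets.

Let $Z_K$ be the closed set of initial conditions whose orbits lie in $\mathcal B$ from time $K$ on. By Step 3, $Z_K$ has empty interior for all large $K$. By Proposition 1, every initial condition with $\Phi(x_k)\to\Phi^\dagger$ belongs to one of these sets. Their union is meagre. ∎

### A.2 Proof of Theorem 4(iii)

Here $\mu=0$, so Corollary 3 gives convergence when $b\le(1+a)/2$. Suppose $b>(1+a)/2$. Then $r_k$ decreases to zero, $\sum_k\beta_kr_k<\infty$, and $\gamma_k^2=o(\beta_k)$.

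Identify $\mathbb R^2$ with $\mathbb C$, so that $F(x)=ix$. With $c=ix+p$ and $v=x-c=ip-(1+i)c$, the updates become
$$p_{k+1}=p_k+\beta_kv_k,\qquad c_{k+1}=\big(1-\beta_k-i(\gamma_k+\beta_k)\big)c_k+i\beta_kp_k.$$
For large $k$, this gives $|c_{k+1}|\le(1-\beta_k/2)|c_k|+\beta_k|p_k|$. Put $u_k=p_k+(i-1)r_kc_k$. Direct substitution gives
$$u_{k+1}=(1+i\beta_k)u_k+(i-1)\big[r_k\beta_k(v_k-ic_k)+(r_{k+1}-r_k)c_{k+1}\big].$$
Thus, for large $k$, the bounds $|p_k|\le2$ and $|c_k|\le4$ imply $|c_{k+1}|\le4$ and
$$\big||u_{k+1}|-|u_k|\big|\le C(\beta_k^2+\beta_kr_k+r_k-r_{k+1}),$$
where $C$ is an absolute constant. The right side is summable.

Choose a large $K$ such that its sum over $k\ge K$ is at most $\frac12$ and $4\sqrt2\,r_K\le\frac12$. Start from $p_K=1$ and $c_K=0$. Induction gives $|p_k|\le2$, $|c_k|\le4$ and $\frac12\le|u_k|\le\frac32$ for all $k\ge K$. This orbit does not tend to zero, so $\Phi(x_k)\not\to0$ by Proposition 1.

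Finally, each step is a complex linear map of $(x,c)$ with determinant $1-\beta_k+\beta_k\gamma_k-i\gamma_k\ne0$. The chosen state at time $K$ is therefore reached from some initial condition. ∎

## Appendix B. Proofs of Results in Section 4.2

### B.1 Proof of Proposition 7

The routing game fits Section 2 in two ways. The *route game* has the monotone Lipschitz map $x\mapsto\Lambda^\top l(\Lambda x)$, social cost $\Phi(\Lambda x)$ and incentive $\Lambda^\top p_k$. The *edge game* has strategy set $\mathcal W$ and map $l=\nabla B$, and it satisfies Assumption C. By Proposition 1 for the edge game, it suffices to show that $\Phi(w_k)\to\Phi^\dagger$.

In case (i), statement (11) for the route game implies (11) for the edge game. The rest of the proof of Theorem 5(i) then applies to the edge game.

In case (ii), best response on routes induces best response on $\mathcal W$, so Theorem 5(ii) applies to the edge game. For a strictly passive rule, apply Theorem 5(iii) to the route game. ∎

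### B.2 Proof of Proposition 8

A latency term $\alpha w^m$ contributes $\alpha w^{m+1}$ to $\Phi$ and $\alpha w^{m+1}/(m+1)$ to $B$. Hence $0\le B\le\Phi$ and $D_B\le D_\Phi\le(\nu+1)D_B$ on $\mathcal W$.

Put $c_k=l(w_k)+p_k$. For $z\in\mathcal W$, define
$$E_k(z)=B(z)-B(w_k)+\langle p_k,z-w_k\rangle=D_B(z,w_k)+\langle c_k,z-w_k\rangle\ge-\varepsilon.$$
Using $p_{k+1}-p_k=\beta(\nabla\Phi(w_k)-c_k)$, we compute
$$\begin{aligned}
E_{k+1}(z)-E_k(z)
={}&\beta\langle\nabla\Phi(w_k)-c_k,z-w_{k+1}\rangle-D_B(w_{k+1},w_k)-\langle c_k,w_{k+1}-w_k\rangle\\
={}&\beta\big[\Phi(z)-\Phi(w_{k+1})\big]-\beta\big[D_\Phi(z,w_k)+\langle c_k,z-w_k\rangle\big]\\
&+\big[\beta D_\Phi(w_{k+1},w_k)-D_B(w_{k+1},w_k)\big]-(1-\beta)\langle c_k,w_{k+1}-w_k\rangle.
\end{aligned}$$
The second bracket is at least $E_k(z)$, and the third is nonpositive. Therefore
$$E_{k+1}(z)\le(1-\beta)E_k(z)-\beta\big[\Phi(w_{k+1})-\Phi(z)\big]+(1-\beta)\varepsilon.\tag{14}$$

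Taking $z=w_k$ gives $\Phi(w_{k+1})\le\Phi(w_k)+2\varepsilon/\beta$. Taking $z=w^\dagger$, iterating (14), and using $E_k\ge-\varepsilon$ gives
$$\sum_{m=1}^k\beta(1-\beta)^{k-m}\big[\Phi(w_m)-\Phi^\dagger\big]\le(1-\beta)^kE_0(w^\dagger)+\frac\varepsilon\beta.$$
On the left, use $\Phi(w_m)\ge\Phi(w_k)-2(k-m)\varepsilon/\beta$ and $\sum_{m\ge0}m\beta(1-\beta)^m\le1/\beta$. On the right, $p_0=0$ gives $E_0(w^\dagger)\le B(w^\dagger)\le\Phi^\dagger$. We obtain
$$\big(1-(1-\beta)^k\big)\big[\Phi(w_k)-\Phi^\dagger\big]\le(1-\beta)^k\Phi^\dagger+3\varepsilon/\beta^2,$$
which rearranges to the claim. ∎

## Appendix C. Auxiliary Results

The first lemma is a standard compactness argument from stochastic approximation (Borkar, 1997; Benaïm et al., 2005).

**Lemma 9.** Let $G$ be regular on a closed convex set $Z$.

- (i) Let $(z_k)$ be a bounded sequence in $Z$ with $z_{k+1}=z_k+h_k(g_k+o(1))$ and $g_k\in G(z_k)$. Suppose $h_k>0$, $h_k\to0$ and $\sum_kh_k=\infty$. Then every limit point lies on a bounded complete solution of $\dot z\in G(z)$.
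- (ii) If $z$ is a bounded complete solution, then a subsequence of the shifts $z(\cdot-j)$, $j\in\mathbb N$, converges locally uniformly to a bounded complete solution.

*Proof.* For (i), interpolate the iterates linearly with time increments $h_k$. Shift the time origin along a subsequence of iterates that converges to the given point. In both parts we now have uniformly bounded, uniformly Lipschitz paths whose domains exhaust $\mathbb R$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded Lipschitz path $\bar z$.

Fix a point $t$ at which $\bar z$ is differentiable, and fix $\epsilon>0$. Regularity implies upper semicontinuity. So, for small $h$, the slopes on $[t,t+h]$ of all sufficiently late paths lie in the closed $\epsilon$-neighborhood of $G(\bar z(t))$. This neighborhood is convex, so it contains $(\bar z(t+h)-\bar z(t))/h$. Let $h\to0$ and then $\epsilon\to0$. ∎

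**Lemma 10.** Under Assumption C, the map $x^*$ is continuous. Every bounded complete solution of (3) satisfies $x^*(p(t))\in X^\dagger$ for all $t$.

*Proof.* Write $x(t)=x^*(p(t))$ and $c=F(x)+p$, so that $\dot p=\nabla\Phi(x)-c$.

*Strongly monotone case.* Let $m>0$ be the Euclidean monotonicity modulus. Adding the equilibrium inequalities for $p$ and $p'$ gives
$$\langle p-p',x^*(p)-x^*(p')\rangle\le-m\|x^*(p)-x^*(p')\|^2.$$
Hence $x^*$ is Lipschitz, and $\langle\dot p,\dot x\rangle\le-m\|\dot x\|^2$ almost everywhere. The function $s\mapsto\langle c(t),x(s)\rangle$ is minimized at $s=t$, so $\langle c,\dot x\rangle=0$ almost everywhere. Thus
$$\frac d{dt}\Phi(x)=\langle\dot p+c,\dot x\rangle\le-m\|\dot x\|^2,$$
and $\dot x\in L^2(\mathbb R)$.

A limit of backward shifts therefore has a constant strategy $\bar x$. Its incentive is a bounded solution on $\mathbb R$ of $\dot p=e(\bar x)-p$, so it equals $e(\bar x)$. Proposition 1 gives $\bar x\in X^\dagger$. Since $\Phi(x(t))$ is nonincreasing, we conclude that $\Phi(x(t))\le\Phi(\bar x)=\Phi^\dagger$ for all $t$.

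*Potential case.* For $z\in X^\dagger$, define
$$E_z(p)=\max_{y\in X}\{B(z)-B(y)+\langle p,z-y\rangle\}\ge0.$$
The maximum is attained only at $x^*(p)$. By Fenchel duality, $E_z$ is a finite convex function whose only subgradient at $p$ is $z-x^*(p)$. It is therefore $C^1$, and $x^*$ is continuous. Along the solution,
$$\frac d{dt}E_z(p)=\langle\nabla\Phi(x)-c,\,z-x\rangle\le-(\Phi(x)-\Phi^\dagger).\tag{15}$$
Since $p$ is bounded, $\Phi(x(t))-\Phi^\dagger$ is integrable over $\mathbb R$. Hence there are times $t_j\to-\infty$ along which $x(t_j)$ converges to a point of $X^\dagger$. Choose that point as $z$. Then $E_z(p(t_j))\to0$. The function $E_z(p(t))$ is nonnegative and nonincreasing, so it vanishes identically. By (15), $\Phi(x(t))=\Phi^\dagger$ for all $t$. ∎
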